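# Global convergence and sharp regret of distributed Thompson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Thompson sampling, each of $M$ agents fits a Gaussian process to the evaluations made by itself and its neighbors in a graph, and queries the maximizer of a random draw from the fit. These fits need not be posterior distributions, because a neighbor's choice of query reflects data that the agent has not seen. We prove that the unmodified algorithm nevertheless finds the global maximum almost surely, on every graph, for the squared exponential kernel and for Matérn kernels with $\nu>2d$ in dimension $d$. We also identify its limiting behavior, which does not depend on the kernel. Unless the maximizer is a corner of the domain, the average regret after $T$ rounds has exact order $T^{-1/2}$ in probability. We bound the constant above through the independence number and below through the maximum degree. The bounds agree up to constants on complete graphs and ring lattices, and up to logarithms of $M$ on Erdős–Rényi graphs.

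## I. Introduction

Bayesian optimization searches for the maximum of an unknown function by fitting a Gaussian process (GP) to noisy evaluations [2]. Thompson sampling chooses each query by maximizing a random draw from the fitted model. Its Bayesian analysis rests on one identity: given the data, the query and the true maximizer have the same distribution [3]. The identity remains valid when several agents share all their data, and it underlies the theory of parallel Thompson sampling [4], [5].

Zerefa, Ren, Ma and Li [1] introduced a version in which agents share evaluations only with their neighbors in a graph $G$. They state a Bayesian average regret bound of $\tilde O(\sqrt{\theta(G)/(MT)})$, where $\theta(G)$ is the clique cover number, and leave tighter bounds for future work.

Their proof applies the identity above to each agent's local data, where it is not justified. On the path $1-2-3$, the second query of agent 2 depends on an observation of agent 3 that agent 1 never sees. The location of that query therefore carries information that agent 1's GP ignores. So even convergence of the algorithm needs a different argument.

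Frequentist analyses tolerate such data, but they generally inflate the sampling variance [6]. Without inflation, Thompson sampling from an incorrect posterior can stall for a time exponential in the dimension [7]. An exception is known for linear bandits on smooth, strongly convex sets [8], which have no spurious local maxima. For one agent with an exact posterior, cumulative regret $\tilde O(\sqrt T)$ has been obtained for smooth kernels [9]–[11]. From [10] we take the idea of bounding the information gain of the queries actually made, shell by shell. The communication model was studied for finitely many arms in [12], and the independence number appears for cooperative adversarial bandits in [13].

**Our contribution:** We analyze the algorithm of [1] as it stands, with no variance inflation or forced exploration. Theorem 3.1 proves convergence to the global maximum on every graph. Theorem 3.2 shows that the queries asymptotically follow a least-squares recursion in which the kernel plays no part. Theorem 3.3 places the average regret between

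$$\frac1{\sqrt{(\Delta+1)T}}\qquad\text{and}\qquad\sqrt{\frac{\alpha}{MT}}\,\log\frac{2\alpha(\Delta+1)}{M},$$

up to factors depending only on the dimension and the noise level. Here $\alpha\le\theta(G)$ is the independence number and $\Delta$ is the maximum degree. No information gain or logarithm of $T$ appears. The results hold for GP sample paths, and also for every fixed nondegenerate function in the kernel's Hilbert space. We know of no earlier proof of the latter case even for one agent.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $f$ be an unknown function on $\mathcal X=[0,1]^d$ with maximizer $x^*$. In round $t$, agent $i$ queries $x_{t,i}$ and observes $y_{t,i}=f(x_{t,i})+\epsilon_{t,i}$. The noises are independent $\mathcal N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$. The graph $G$ is arbitrary, and $N[i]$ consists of $i$ and its neighbors. Agent $i$ holds the data $D_{t,i}=\{(x_{\tau,j},y_{\tau,j}):\tau<t,\ j\in N[i]\}$.

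### B. Gaussian Process

**Assumption 1.** The kernel $k$ is stationary, with a positive spectral density $\hat k$ satisfying $\int|\omega|^{2s}\hat k(\omega)\,d\omega<\infty$ for some $s>2d$.

This includes the squared exponential kernel and Matérn kernels with $\nu>2d$. Let $\mathcal H$ be the reproducing kernel Hilbert space, and put $\phi(x)=k(x,\cdot)$. The Taylor expansion of $\phi$ with terms of order below $s$ has remainder $O(|x-x'|^s)$. Sample paths and elements of $\mathcal H$ have Hölder continuous second derivatives. Define

$$V_{t,i}=I+\sigma_\epsilon^{-2}\sum_{D_{t,i}}\phi(x)\otimes\phi(x),\qquad \mu_{t,i}=\sigma_\epsilon^{-2}V_{t,i}^{-1}\sum_{D_{t,i}}y\,\phi(x).$$

The local model $\mathcal{GP}_{t,i}$ has mean $\mu_{t,i}$ and covariance $\langle\phi(x),V_{t,i}^{-1}\phi(x')\rangle$. Write $\|g\|_V^2=\langle g,Vg\rangle$. For a multi-index $a$ with $|a|\le2$, the model's standard deviation for $\partial^af(x)$ is

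$$\sigma^a_{t,i}(x)=\|\partial^a\phi(x)\|_{V_{t,i}^{-1}}=\sup\{\partial^ag(x):\|g\|_{V_{t,i}}\le1\}.$$

It decreases in $t$ and is at least a constant times $t^{-1/2}$. We omit $a$ when $a=0$.

### C. Critical Points

A coordinate $l$ is *free* at $c\in\mathcal X$ if $0<c_l<1$. The point $c$ is *critical* if $\partial_lf(c)=0$ for every free $l$. We call $f$ *nondegenerate* if its critical points have distinct values and, at each of them, the Hessian in the free coordinates is nonsingular and the other partial derivatives are nonzero. There are then finitely many critical points.

**Assumption 2.** Either (a) $f\sim GP(0,k)$, or (b) $f$ is a fixed nondegenerate element of $\mathcal H$.

In case (a), $f$ is almost surely nondegenerate by Lemma A.4. Put

$$\rho(x)=\max_l|\partial_lf(x)|\min\{|\partial_lf(x)|,x_l,1-x_l\},\qquad \rho_c(x)=\sum_{l\text{ free at }c}(x_l-c_l)^2+\sum_{\text{other }l}|x_l-c_l|,$$

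and $\rho_*=\rho_{x^*}$. Taylor's formula and compactness give, for critical points $c$,

$$\rho\asymp\min_c\rho_c,\qquad |f-f(c)|\le C\rho_c,\qquad f(x^*)-f\asymp\rho_*.\tag{1}$$

### D. Regret

The cumulative regret of agent $i$ and the average regret are

$$R_i(T)=\sum_{t\le T}\big(f(x^*)-f(x_{t,i})\big),\qquad R_A(T)=\frac1{MT}\sum_iR_i(T).\tag{2}$$

The Bayesian average regret of [1] is $\mathbb ER_A(T)$ in case (a).

## III. Algorithm: Distributed Thompson Sampling

We study the following algorithm of [1].

> **Algorithm 1.** In each round $t$, each agent $i$:
> 1. draws $\hat f_{t,i}\sim\mathcal{GP}_{t,i}$, independently of the other agents;
> 2. queries $x_{t,i}\in\arg\max\hat f_{t,i}$;
> 3. sends $(x_{t,i},y_{t,i})$ to its neighbors.

In the proofs we rescale so that $\sigma_\epsilon=1$, and write $L=\log T$. Estimates are asserted almost surely for all large $T$. Constants $C$ may depend on $G$, $k$ and the realization, but not on time, while $C_d$ depends only on $d$. The notation $\tilde O$ hides a constant $C$ and a fixed power of the logarithm. We write $P_t$ for probability given $f$ and all rounds before $t$.

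### A. Global Convergence

**Theorem 3.1.** *Under Assumptions 1 and 2, on every graph and for every agent $i$, almost surely*

$$\sum_{t\le T}\big(f(x^*)-f(x_{t,i})\big)^2=\tilde O(1).$$

*In particular $R_i(T)=\tilde O(\sqrt T)$ almost surely, and $\mathbb ER_A(T)\to0$.*

*Proof.* An agent escapes a local maximum if its model errs by $o(\sqrt L)$ standard deviations. General bounds for adaptive designs cannot provide this [14]. We first use those bounds to show that the queries cluster at a critical point. This makes the design predictable enough for a sharper bound, which forces that point to be $x^*$.

Let $T$ run through powers of two, so that failure probabilities $O(L^{-2})$ are summable. Fix $\eta\in(0,1/2)$ such that $\kappa=(1+\eta)^3d/(2s+d)<1/5$.

**S1. Confidence bounds.** Build $\bar V_T$ like $V_{T,i}$, but from the data of all agents. Put $\gamma_T=\log\det\bar V_T$ and $p_T=\operatorname{tr}(I-\bar V_T^{-1})\le\gamma_T$. In case (b) let $f_T=f$. In case (a) let $f_T$ be the GP mean for the pooled data. The pooled GP is the true posterior, since queries depend on $f$ only through the pooled data. We claim that

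$$\|f_T\|^2+\sum_{t<T}\sum_j(f-f_T)(x_{t,j})^2\le C(p_T+\log L)^{1+\eta}.\tag{3}$$

Only case (a) needs proof. Given the pooled data and the queries of round $t$, the expected increment of $\|f_t\|^2$ is $p_{t+1}-p_t$. Hence $\|f_t\|^2/(1+p_t)^{1+\eta}$ is a nonnegative supermartingale up to a total drift of at most $1/\eta$, and is almost surely bounded. Given the pooled data, the double sum is a combination of independent $\chi_1^2$ variables whose weights are at most 1 and sum to $p_T$. It exceeds $2p_T+6\log L$ with probability at most $L^{-2}$.

Let $S_{t,i}=\sum_{D_{t,i}}\epsilon\,\phi(x)$. Since $V_{t,i}(\mu_{t,i}-f_T)=S_{t,i}+\sum_{D_{t,i}}(f-f_T)(x)\phi(x)-f_T$, for $t\le T$ we have

$$\|\mu_{t,i}-f_T\|_{V_{t,i}}\le\|S_{t,i}\|_{V_{t,i}^{-1}}+C(p_T+\log L)^{(1+\eta)/2}.\tag{4}$$

Apply Lemma A.1 with $\Lambda=I$. Apply Lemma A.2 with $\varepsilon=T^{-3}$ to $f-f_T$ and to each draw. With $B=C(\gamma_T+L)^{1+\eta}$ we obtain, throughout $\mathcal X$ and for all $t\le T$ and $|a|\le2$,

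$$|\partial^a(\mu_{t,i}-f)|\le\sqrt B\,\sigma^a_{t,i},\qquad|\partial^a(\hat f_{t,i}-\mu_{t,i})|\le\sqrt B\,\sigma^a_{t,i}.\tag{5}$$

For $j\in N[i]$ we also have $\det V_{t+1,i}\ge(1+\sigma_{t,i}(x_{t,j})^2)\det V_{t,i}$, so

$$\sum_{t<T}\sigma_{t,i}(x_{t,j})^2\le C\gamma_T.\tag{6}$$

**S2. Queries approach critical points.** Fix $(t,i)$ and drop these indices. Let $g,g'$ be independent draws from the local model, with maximizers $x,x'$. Both satisfy (5), except with probability $2T^{-3}$.

Suppose $\rho(x)\ge\varepsilon$, with the maximum attained at coordinate $l$. Given $x$, the variable $\partial_lg'(x)$ is Gaussian. With probability at least $1/8$, its modulus exceeds the modulus of its mean plus one standard deviation. By (5), it is then at least $|\partial_lf(x)|/\sqrt B$. The second derivatives of $g'$ are at most $C\sqrt B$, so moving along coordinate $l$ shows that

$$g'(x')-g'(x)\ge\varepsilon/(CB^{3/2}).$$

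On the other hand, $g(x)\ge g(x')$ gives

$$g'(x')-g'(x)\le(g'-g)(x')-(g'-g)(x)\le2\sqrt B\,(\sigma(x)+\sigma(x')).$$

Since $x$ and $x'$ have the same law,

$$P_t(\rho(x)\ge\varepsilon)\le16\,P_t\big(\sigma(x)\ge\varepsilon/(CB^2)\big)+16T^{-3}.$$

Sum over $t$. Use Lemma A.3, at $O(L)$ dyadic thresholds, to replace both sums of probabilities by counts. Then (6) gives

$$\#\{t<T:\rho(x_{t,i})\ge\varepsilon\}\le CB^5\varepsilon^{-2}\quad(\varepsilon>0),\qquad\sum_{t<T}\rho(x_{t,i})^2\le CB^6.\tag{7}$$

The first bound is trivial for $\varepsilon<T^{-1/2}$, and the second follows by summing over dyadic $\varepsilon$.

**S3. One critical point attracts the queries.** Let $\Lambda=I+T\sum_c\sum_{|a|\le1}\partial^a\phi(c)\otimes\partial^a\phi(c)$, summing over critical points. Then $\log\det\Lambda\le CL$ and $\|\phi(x)\|_{\Lambda^{-1}}\le C(T^{-1/2}+\rho(x))$. By (7) and Lemma A.5,

$$\gamma_T\le CL+CB^{5d/(2s+d)}\log B\le CL+C(\gamma_T+L)^{5\kappa}.$$

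Because $5\kappa<1$, it follows that $\gamma_T=O(L)$ and $B=O(L^{1+\eta})$.

By (6) and (7), each agent $j$ makes a query $\tilde x_{T,j}$ in some round $t\in[T/2,T)$ at which $\rho$ and all $\sigma_{t,i}$, $i\in N[j]$, are $\tilde O(T^{-1/2})$. Let $v_{T,j}$ be the value of $f$ at the nearest critical point.

By (5), if agent $i$ queries $x$ while $\sigma_{t,i}(x)$ and $\sigma_{t,i}(x')$ are at most $1/L$, then $f(x)\ge f(x')-o(1)$. There are finitely many critical values, so $v_{2T,i}\ge v_{T,j}$ for $j\in N[i]$. On each connected component these values therefore settle at a common value $v=f(c)$.

Now take any query in $[T,2T)$ at which $\rho$ and $\sigma_{t,i}$ are at most $1/L$. Comparing it with $\tilde x_{T,i}$ and $\tilde x_{4T,i}$ shows that its value is $v+o(1)$, so its nearest critical point is $c$. The remaining queries number $\tilde O(1)$. Hence

$$\sum_{t<T}\rho_c(x_{t,i})^2=\tilde O(1).\tag{8}$$

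**S4. Sharper confidence bounds.** We have $\max\hat f_{t,i}\le v+C\rho_c(x_{t,i})+2\sqrt B\sigma_{t,i}(x_{t,i})$. By (6), (8) and Lemma A.3, for each $\varepsilon\in[1/T,1]$ there is a round $t\in[T,2T)$ with

$$P_t(\max\hat f_{t,i}\ge v+\varepsilon)=\tilde O(T^{-1}\varepsilon^{-2}).$$

If this is less than $P(\mathcal N(0,1)\ge q)$, then

$$\mu_{t,i}(x)+q\,\sigma_{t,i}(x)\le v+\varepsilon\quad\text{for all }x.\tag{9}$$

Take $q=1$ and a suitable $\varepsilon=\tilde O(T^{-1/2})$. Add (9) at the two points $\tilde x_{T,i}\pm T^{-1/4}e_l$, where $l$ is free at $c$. We have $\mu_{t,i}(\tilde x_{T,i})\ge v-\tilde O(T^{-1/2})$, and the second derivatives of $\mu_{t,i}$ are $\tilde O(1)$. So $\sigma_{t,i}=\tilde O(T^{-1/2})$ at both points. Taylor's formula for $\phi$ now gives

$$\sigma^{e_l}_{t,i}(c)=\tilde O(t^{-1/4})\quad(l\text{ free}),\qquad\sigma_{t,i}(c)=\tilde O(t^{-1/2}),\tag{10}$$

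and monotonicity extends this to all large $t$.

For a large fixed $K$, define a new operator

$$\Lambda=I+L^{-K}\Big(T\,\phi(c)\otimes\phi(c)+\sqrt T\sum_{l\text{ free}}\partial_l\phi(c)\otimes\partial_l\phi(c)\Big).$$

By (10), $\Lambda-I\preceq V_{t,i}$ for $t\in[T,2T]$. By (8), $\sum_{D_{t,i}}\|\phi(x)\|^2_{\Lambda^{-1}}=\tilde O(1)$. Given $f$ there are only finitely many choices of $c$, so Lemma A.1 applies to this $\Lambda$ with $\delta=L^{-2}$.

Suppose the queries satisfy the hypothesis of Lemma A.5 with $A=CB^n$. By (7), this holds for $n=5$. The two lemmas give $\|S_{t,i}\|^2_{V_{t,i}^{-1}}\le CB^{nd/(2s+d)}\log L$ and $p_{T^2}\le CB^{nd/(2s+d)}$. Use (4) at horizon $T^2$, and apply Lemma A.2 to $f-f_{T^2}$. With $z=L^{n\kappa/2}$, for $t\in[T,2T]$ and every fixed $K$,

$$\|\mu_{t,i}-f_{T^2}\|_{V_{t,i}}\le z,\qquad|\partial^a(\mu_{t,i}-f)|\le2z\,\sigma^a_{t,i}+L^{-K}.\tag{11}$$

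**S5. The limit is the global maximum.** Apply (9) with $\varepsilon=L^{-K}$ and $q=\sqrt L$. This is allowed because $P(\mathcal N(0,1)\ge\sqrt L)=T^{-1/2+o(1)}$. For $n=5$ we have $z=o(\sqrt L)$, so (11) yields

$$f(x)+\tfrac12\sqrt L\,\sigma_{2T,i}(x)\le v+2L^{-K}\quad\text{for all }x.\tag{12}$$

Thus $v=f(x^*)$ and $c=x^*$. The theorem follows from (1), (8), the Cauchy–Schwarz inequality and dominated convergence. ∎

### B. Limiting Behavior

Let $m$ be the number of free coordinates at $x^*$, and let $-H$ be the Hessian in these coordinates. Let $u(x)\in\mathbb R^m$ be $H^{1/2}$ applied to the free coordinates of $x-x^*$, and write $u_{t,i}=u(x_{t,i})$. On the face of the cube containing $x^*$ in its relative interior, $f(x^*)-f(x)\sim|u(x)|^2/2$ as $x\to x^*$. With $\bar u$ the average of $u$ over $D_{t,i}$, define

$$Q_{t,i}=\sum_{D_{t,i}}(u-\bar u)(u-\bar u)^\top,\qquad\beta_{t,i}=Q_{t,i}^{-1}\sum_{D_{t,i}}(u-\bar u)\,\epsilon.$$

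Thus $\beta_{t,i}$ is the least-squares slope of the noise seen by agent $i$.

**Theorem 3.2.** *Under Assumptions 1 and 2, the following holds almost surely when $m\ge1$. Outside a set of rounds of density zero, $x_{t,i}$ lies on the face of $x^*$ and $u_{t,i}=b_{t,i}+o(t^{-1/4})$. Here $b_{t,i}$ is Gaussian under $P_t$, with mean $\beta_{t,i}+o(t^{-1/4})$ and covariance $(1+o(1))\sigma_\epsilon^2Q_{t,i}^{-1}$.*

*Proof.* Take $b_{t,i}=\nabla_u\hat f_{t,i}(x^*)=\bar b_{t,i}+\Sigma_{t,i}^{1/2}Z_{t,i}$, with $Z_{t,i}$ standard normal. The covariance $\Sigma_{t,i}$ decreases in $t$ and satisfies

$$h^\top\Sigma_{t,i}^{-1}h=\min\{\|g\|^2_{V_{t,i}}:\nabla_ug(x^*)=h\}.\tag{13}$$

By (5) and (10), the quantities $\|\Sigma_{t,i}\|$, $|\bar b_{t,i}|^2$ and $|b_{t,i}|^2$ are $\tilde O(t^{-1/2})$. We show that the queries follow $b_{t,i}$, and then compute its covariance and mean. From here on $T$ need not be a power of two.

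**S1. The curvature is learned.** By (5) and (10),

$$f(x^*)-f(x_{t,i})\le2\sqrt B\,\sigma_{t,i}(x_{t,i})+\tilde O(t^{-1/2}).$$

Together with (6), this gives the hypothesis of Lemma A.5 with $A=CB^2$. So (11) holds with $z\le L^{1/5}$.

Let $\|g\|_{V_{T,i}}\le1$. By (12), $|g|\le C(\rho_*+L^{-K})/\sqrt L$. The second derivatives of $g$ are uniformly Hölder continuous. Taking finite differences with step $L^{-K/2}$ and $K$ large, we find that within distance $T^{-1/6}$ of $x^*$,

$$\nabla_u^2g=O(L^{-1/2}),\qquad\partial_lg=O(L^{-1/2})\quad(l\text{ not free}).\tag{14}$$

By (11), the same derivatives of $\mu_{T,i}-f$ are $O(L^{-3/10})$ there.

Call $x_{t,i}$ *regular* if three conditions hold: $|x_{t,i}-x^*|\le t^{-1/5}$; $|Z_{t,i}|\le(\log t)^{1/10}$; and the centered draw satisfies Lemma A.2 with $\varepsilon=(\log t)^{-K}$. At a regular query the non-free derivatives of $\hat f_{t,i}$ are nonzero, so the query lies on the face of $x^*$. Since $\nabla_u\hat f_{t,i}$ vanishes there,

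$$u_{t,i}=\big(I+O((\log t)^{-3/10})\big)b_{t,i}.\tag{15}$$

A query before round $T$ is *negligible* if it is irregular or has $t<TL^{-K}$. By (8) and Lemma A.3, there are $O(TL^{-K})$ of these. Choose $K$ much larger than the exponents hidden in $\tilde O$, which do not depend on this choice. Cauchy–Schwarz gives

$$\sum_{\text{negligible}}\big(\rho_*(x_{t,j})+|b_{t,j}|^2+T^{-1/2}\big)\le\sqrt T\,L^{-K/3}.\tag{16}$$

**S2. The covariance.** Drop the indices $(T,i)$. For $h\in\mathbb R^m$, combine $m+1$ fixed elements of $\mathcal H$ into a function $\psi_h$ with value $-h\cdot\bar u$ and $u$-gradient $h$ at $x^*$. Then $\|\psi_h\|\le C|h|$ and $|\psi_h-h\cdot(u-\bar u)|\le C|h|\rho_*$. By (8), $\|\psi_h\|_V\le(h^\top Qh)^{1/2}+\tilde O(|h|)$. Hence (13) gives

$$\Sigma^{-1}\preceq(1+o(1))Q\preceq\tilde O(\sqrt T)I.\tag{17}$$

For $T$ a power of two, Lemma A.2 and (10) give $|\nabla_uf_{T^2}(x^*)|=\tilde O(T^{-1/2})$. So (11) and (17) imply $|\bar b|\le2L^{1/5}\|\Sigma\|^{1/2}$ at all large times.

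For any agent $j$, put $\xi_t=b_{t,j}-\bar b_{t,j}$. The sums of $\xi_t$, $\bar b_{t,j}\xi_t^\top$ and $\xi_t\xi_t^\top-\Sigma_{t,j}$ are martingales. Their predictable variations show that they are $\tilde O(T^{1/4})$, $\tilde O(1)$ and $\tilde O(1)$, respectively. Expanding the centered sum of squares gives, uniformly in $a\in\mathbb R$ and $h$,

$$\sum_{T/2\le t<T}(a+h\cdot b_{t,j})^2\ge\tfrac T2\,h^\top\Sigma_{T,j}h-\tilde O(|h|^2).\tag{18}$$

Let $\lambda_T=\|\Sigma_{T,i}\|$. By (13), there is $g$ with $\|g\|_V=1$ whose gradient $h$ is a top eigenvector of $\Sigma$ with $|h|^2=\lambda_T$. At agent $i$'s regular queries in $[T/2,T)$, (14) and (15) give

$$g(x_{t,i})=g(x^*)+h\cdot b_{t,i}+O(L^{-1/10}\lambda_{T/2}).$$

By (10) and (16), the irregular rounds contribute $o(1)$ to (18) with $a=g(x^*)$. Since $\sum_t g(x_{t,i})^2\le1$, we get

$$\sqrt{T/2}\,\lambda_T\le1+o(1)+CL^{-1/10}\sqrt T\,\lambda_{T/2}.$$

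Iterating over powers of two shows that $\lambda_T=O(T^{-1/2})$.

All non-negligible queries therefore satisfy $|u_{t,j}|\le\zeta t^{-1/4}$ with $\zeta=CL^{1/5}$. Any such bound implies

$$\sum_{\text{non-negligible}}|u_{t,j}|^4\le C\zeta^4\log L.\tag{19}$$

Now take any $g$ with $\|g\|_V\le1$, and let $h=\nabla_ug(x^*)$. By (10), (14), (16) and (19),

$$(h^\top Qh)^{1/2}\le\Big(\sum_{D_{T,i}}(g(x^*)+h\cdot u)^2\Big)^{1/2}\le1+o(1)+CL^{-1/2}\zeta^2\sqrt{\log L}=1+o(1).$$

With (13) and (17), this proves $\Sigma=(1+o(1))Q^{-1}$.

**S3. The mean.** Let $h^\top Qh=1$, so that $|h|=O(T^{-1/4})$. The normal equation for $\mu$ reads

$$\sum_{D_{T,i}}\psi_h(x)(y-\mu(x))=\langle\mu,\psi_h\rangle.$$

By (3) and (4), both $\|\mu\|$ and $\sum_{D_{T,i}}(\mu-f)(x)^2$ are $\tilde O(1)$. So the right side is $o(1)$. Replacing $\psi_h$ by $h\cdot(u-\bar u)$ changes the left side by $\tilde O(|h|)$. This follows from (8), using Cauchy–Schwarz for $\mu-f$ and a martingale bound for the noise against each of the $m+1$ fixed remainders.

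Write $\mu-f=(\mu-f)(x^*)+\bar b\cdot u+r$. The equation becomes

$$h^\top Q(\bar b-\beta)=-\sum_{D_{T,i}}h\cdot(u-\bar u)\,r(x)+o(1).$$

Everywhere $|r|=\tilde O(\rho_*)$, so by (8) and (16) the negligible queries contribute $o(1)$. At the other queries $|r|\le CL^{-3/10}|u|^2$. Cauchy–Schwarz and (19) give

$$\|\bar b-\beta\|_Q\le CL^{-3/10}\zeta^2\sqrt{\log L}+o(1).$$

Lemma A.6 gives $\|\beta\|_Q^2=O(\log L)$. Starting from $\zeta=CL^{1/5}$, we obtain $|\bar b|\le L^{0.11}T^{-1/4}$, so we may take $\zeta=CL^{0.11}$. A second application gives $\|\bar b-\beta\|_Q=o(1)$. Finally, (15) gives $u_{t,i}-b_{t,i}=o(t^{-1/4})$ at regular queries. ∎

### C. Regret and the Communication Graph

Put $\Gamma=\alpha(\Delta+1)/M$. The greedy bound on independent sets shows that $1\le\Gamma\le\alpha$.

**Theorem 3.3.** *Under Assumptions 1 and 2, the following hold on every graph.*

*(i) Almost surely, for every agent $i$,*

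$$\liminf_{T\to\infty}\frac{R_i(T)}{T}\sum_{j\in N[i]}R_j(T)\ge\frac{m^2\sigma_\epsilon^2}4,\qquad\liminf_{T\to\infty}\sqrt T\,R_A(T)\ge\frac{m\sigma_\epsilon}{2\sqrt{\Delta+1}}.$$

*(ii) For every $\delta\in(0,1)$,*

$$\limsup_{T\to\infty}P\left(R_A(T)>\frac{C_d\,\sigma_\epsilon}{\delta}\sqrt{\frac{\alpha}{MT}}\,\log(2\Gamma)\right)\le\delta.$$

*Proof.* We condition on $f$. If $m=0$, step S1 of the preceding proof shows that regular queries equal $x^*$, and (16) gives $R_i(T)=o(\sqrt T)$. So assume $m\ge1$.

Let $U_i(T)=\sum_{t\le T}(|\bar b_{t,i}|^2+\operatorname{tr}\Sigma_{t,i})$. By (15)–(17) and the martingale estimates preceding (18),

$$2R_i(T)\sim\sum_{t\le T}|u_{t,i}|^2\sim U_i(T).\tag{20}$$

**S1. Lower bound.** We have $U_i(T)\ge T\operatorname{tr}\Sigma_{T,i}\ge(1-o(1))Tm^2/\operatorname{tr}Q_{T,i}$. Also $\operatorname{tr}Q_{T,i}\le(2+o(1))\sum_{j\in N[i]}R_j(T)$. This gives the first claim in (i). The second follows from

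$$\sum_i\Big(R_i\sum_{j\in N[i]}R_j\Big)^{1/2}\le\sqrt{\Delta+1}\,\sum_iR_i.$$

**S2. Few agents are uncertain.** Put $W_i=\sqrt t\,\Sigma_{t,i}$. By Theorem 3.2 and (16), $\sum_{t/2\le\tau<t}|u_{\tau,j}-b_{\tau,j}|^2=o(\sqrt t)$. Summing (18) over $j\in N[i]$ therefore gives, for large $t$,

$$4W_i^{-1}\succeq\sum_{j\in N[i]}W_j.$$

Split the agents with $\|W_i\|\ge\lambda$ into $C_d$ classes, such that the top unit eigenvectors within a class have squared inner products at least $1/2$. Evaluate the last inequality at agent $i$'s eigenvector. It shows that $N[i]$ contains at most $8/\lambda^2$ members of $i$'s class. By the greedy bound, each class has at most $8\alpha/\lambda^2$ members.

Set $w=\sqrt{\alpha/M}$ and $\omega_i=\max\{1,\|W_i\|/w\}$. The fraction of agents with $\omega_i>\lambda$ is at most $C_d\lambda^{-2}$, so

$$\frac1M\sum_i\omega_i^{3/2}\le C_d.\tag{21}$$

**S3. Upper bound.** Let $U=\sum_iU_i$, and define

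$$q_i=\frac{\sum_{j\in N[i]}U_j(t-1)}{(\Delta+1)w\sqrt t},\qquad q=\frac{U(t-1)}{Mw\sqrt t}\ \ge\ \frac1M\sum_iq_i.$$

By Theorem 3.2, Lemma A.6 and (20), for large $t$,

$$|\bar b_{t,i}|^2+\operatorname{tr}\Sigma_{t,i}\le\frac{C_d\,w\,\omega_i}{\sqrt t}\Big(Y_{t,i}+\log(2\omega_i)+\log(2+\Gamma q_i)\Big).$$

Put $\bar Y_t=(M^{-1}\sum_iY_{t,i}^3)^{1/3}$, so that $\mathbb E\bar Y_t\le3$. Sum over $i$, using (21), Hölder's inequality and $\log(1+q_i)\le3q_i^{1/3}$. We obtain

$$U(t)-U(t-1)\le\frac{C_dMw}{\sqrt t}\big(\log(2\Gamma)+\bar Y_t+q^{1/3}\big)\le\frac{C_d'Mw}{\sqrt t}\big(\log(2\Gamma)+\bar Y_t\big)+\frac{U(t-1)}{4t}.$$

Iterating gives

$$U(T)\le O(T^{1/4})+C_d'Mw\sum_{t\le T}(T/t)^{1/4}\,t^{-1/2}\big(\log(2\Gamma)+\bar Y_t\big).$$

The sum has expectation at most $4\sqrt T(\log(2\Gamma)+3)$. Markov's inequality and (20) prove (ii). ∎

**Corollary 3.4.** *Fix $p\in(0,1)$. With probability tending to one as $M\to\infty$, the Erdős–Rényi graph $G(M,p)$ is such that, in the senses of Theorem 3.3,*

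$$\frac{m\sigma_\epsilon}{3\sqrt{pMT}}\le R_A(T)\le\frac{C_d\,\sigma_\epsilon\sqrt{\log M}\,\log\log M}{\delta\sqrt{pMT}}.$$

*Proof.* Union bounds give $\Delta+1\le2pM$ and $\alpha\le3p^{-1}\log M$ with probability tending to one. Then $\Gamma\le6\log M$. ∎

## IV. Discussion

When $\Gamma$ is bounded, Theorem 3.3 determines the regret up to constants: each agent gains, on average, the square root of the neighborhood size. This covers complete graphs. It also covers rings in which each agent is linked to its $r$ nearest agents on either side, where $\Gamma\le2$.

The experiments in [1] use Erdős–Rényi graphs. For fixed $p$ their cliques have size $O(\log M)$, so a clique cover can account for a regret reduction of order at most $\sqrt{\log M}$. Corollary 3.4 shows that the reduction is $\sqrt{pM}$ up to logarithms, close to that of a fully connected network.

Part (i) of Theorem 3.3 describes the tradeoff between agents. An agent can have unusually small regret only if its neighbors incur a correspondingly large amount.

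## V. Conclusion

For smooth stationary kernels, distributed Thompson sampling finds the global maximum on every graph, even though its local models need not be posteriors. Its limiting behavior is independent of the kernel and gives nearly matching regret bounds on the graphs above. The results are asymptotic: we do not bound the time needed to leave a local maximum, and so we obtain convergence but no upper rate for the expected regret. Rougher Matérn kernels are not covered, including the choice $\nu=5/2$, $d=2$ used in the experiments of [1]. The correct constant for graphs with large $\Gamma$, such as complete bipartite graphs, also remains to be found.

## Appendix: Additional Analysis

**Lemma A.1** ([15, Ch. 3]). *Let $\psi_n$ be predictable vectors in a separable Hilbert space, and let $\epsilon_n$ be conditionally standard normal. Let $\Lambda$ be a fixed positive invertible operator, and put $F_n=\sum_{j\le n}\psi_j\otimes\psi_j$. With probability at least $1-\delta$, for all $n$,*

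$$\Big\|\sum_{j\le n}\epsilon_j\psi_j\Big\|^2_{(\Lambda+F_n)^{-1}}\le\log\det(I+\Lambda^{-1}F_n)+2\log(1/\delta).$$

We always apply this conditionally on $f$, in the filtration of the whole network.

**Lemma A.2.** *Let $\xi$ be a centered GP with covariance $\langle\phi(x),V^{-1}\phi(x')\rangle$, where $V\succeq I$, and let $0<\varepsilon<1/2$. With probability at least $1-\varepsilon$, for all $x$ and $|a|\le2$,*

$$|\partial^a\xi(x)|\le C\sqrt{\log(1/\varepsilon)}\,\|\partial^a\phi(x)\|_{V^{-1}}+\varepsilon,$$

*where $C$ depends only on $k$.*

*Proof.* The map $\partial^a\phi$ is Hölder continuous. By Kolmogorov's criterion, some Hölder seminorm of $\partial^a\xi$ has expectation bounded uniformly in $V$. It is therefore at most $C/\varepsilon$ with probability $1-\varepsilon/2$. Combine this with a union bound over a grid whose mesh is a sufficiently high power of $\varepsilon$. ∎

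**Lemma A.3.** *Let $N$ count the occurrences among finitely many adapted events, and let $N'$ be the sum of their conditional probabilities. With probability at least $1-2\delta$, each of $N,N'$ is at most twice the other plus $2\log(1/\delta)$.*

*Proof.* The processes $e^{N-2N'}$ and $e^{N'/2-N}$ are supermartingales. ∎

**Lemma A.4.** *Under Assumption 1, $f\sim GP(0,k)$ is almost surely nondegenerate.*

*Proof.* Since $\hat k>0$, values and first derivatives at distinct points are linearly independent functionals on $\mathcal H$. It suffices to argue locally on each face, or each pair of faces.

Near a point of an $n$-dimensional face, choose $g_1,\dots,g_n\in\mathcal H$ whose gradients along the face form an invertible matrix $J(x)$. A point $x$ is critical for $f+\theta\cdot g$ exactly when $\theta=-J(x)^{-1}\nabla f(x)$. Its Hessian is singular exactly when this $C^1$ map has singular derivative at $x$. By Sard's theorem, such $\theta$ form a null set.

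A vanishing non-free derivative at a critical point, or equal values at two critical points, imposes one more equation than there are unknowns. Using one function $g_j$ per equation, the corresponding $\theta$ lie in a $C^1$ image of a space of lower dimension. This is again a null set.

By the Cameron–Martin theorem, $f+\theta\cdot g$ and $f$ have equivalent laws. Fubini's theorem completes the proof. ∎

**Lemma A.5.** *Let $A\ge1$. Suppose a finite list of points contains at most $A\varepsilon^{-2}\log^K(e+1/\varepsilon)$ points with $\rho\ge\varepsilon$, for every $\varepsilon>0$. Put $F=\sum\phi(x)\otimes\phi(x)$ and $p=A^{d/(2s+d)}$. Then for every $\Lambda\succeq I$,*

$$\operatorname{tr}\big(I-(I+F)^{-1}\big)\le Cp,\qquad\log\det(I+\Lambda^{-1}F)\le Cp\log\big(2+\operatorname{tr}\Lambda^{-1}F\big).$$

*Proof.* Fix $\vartheta\in(2/s,1)$. For dyadic $r$, consider the shell at distance between $r/2$ and $r$ from the critical set. It contains at most $CAr^{-4}\log^K(e+1/r)$ points of the list. Cover it by a net of mesh $h_r=A^{-1/(2s+d)}r^\vartheta$. If $h_r\ge r$, the critical points themselves suffice. Otherwise we need at most $Cp\,r^{d(1-\vartheta)}$ points.

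Let $E$ be spanned by the derivatives of $\phi$ of order below $s$ at the net points and the critical points. Then $\dim E\le Cp$, and

$$\sum\operatorname{dist}(\phi(x),E)^2\le C\sum_rp\,r^{2s\vartheta-4}\log^K(e+1/r)\le Cp.$$

The operator $\Lambda^{-1/2}$ is a contraction. So the eigenvalues of $\Lambda^{-1/2}F\Lambda^{-1/2}$, other than the largest $\dim E$, sum to at most $Cp$. Both claims follow. ∎

**Lemma A.6.** *Fix $w>0$. There are variables $Y_{t,i}\ge0$, constant in $t$ on dyadic blocks, with $P(Y_{t,i}>y\mid f)\le2e^{-y}$, such that whenever $Q_{t,i}$ is invertible,*

$$\|\beta_{t,i}\|^2_{Q_{t,i}}\le C_d\big(Y_{t,i}+\log(2+a_1)+\log(2+a_2)\big).$$

*Here $a_1=\sqrt t\,\|Q_{t,i}^{-1}\|/w$ and $a_2=wt^{-1/2}\sum_{D_{t,i}}|u|^2$. In particular, $Y_{t,i}=O(\log\log t)$ almost surely.*

*Proof.* For $t\in[T,2T)$ with $T$ a power of two, put $\Lambda_n=2^{-n}\operatorname{diag}(|N[i]|T,\ w^{-1}\sqrt T\,I_m)$. Apply Lemma A.1 to the vectors $(1,u)$. Let $Y_{t,i}$ be the least $y\ge0$ such that its conclusion holds for every $\Lambda_n$, $n\ge0$, with $\delta=2^{-n}e^{-y}$. A union bound gives the tail estimate.

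Let $F=\sum_{D_{t,i}}(1,u)(1,u)^\top$. Its quadratic form at $(a,h)$ is $|D_{t,i}|(a+h\cdot\bar u)^2+h^\top Q_{t,i}h$. Hence $\Lambda_n\preceq F$ for some $n$ with $2^n\le C_d(2+a_1)(2+a_2)$. For this $n$,

$$\|\beta_{t,i}\|^2_{Q_{t,i}}\le\Big\|\sum\epsilon\,(1,u)\Big\|^2_{F^{-1}}\le2\Big\|\sum\epsilon\,(1,u)\Big\|^2_{(\Lambda_n+F)^{-1}}.$$

Since $\operatorname{tr}\Lambda_n^{-1}F\le2^{n+1}(1+a_2)$, the definition of $Y_{t,i}$ gives the claim. ∎
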